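\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\OFF}{OFF}
\DeclareMathOperator{\wait}{Wait}
\DeclareMathOperator{\explore}{Explore}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gd}{\gamma_{\mathrm{det}}}
\newcommand{\gr}{\gamma_{\mathrm{rand}}}

\title{Optimal algorithms for MTS\\ with a bounded number of predictions per move}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

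\begin{abstract}
In caching, one action prediction per page fault of the optimum suffices for
optimal performance. For general metrical task systems (MTS), constant
consistency has so far required a number of predictions linear in the length of
the input. We show that it suffices to match the number of \emph{moves} of the
optimal solution, and we determine the whole trade-off. With $b\geq 1$ queries
per move, the best consistency for general MTS is exactly $1+2/(2b-1)$ for
deterministic algorithms and exactly $1+2(\sqrt b-\sqrt{b-1})^2$ for randomized
ones. With $b<1$ and $n$ states, the best randomized consistency is
$\Theta(1+\log n\cdot\log\min\{1/b,n\})$. We also determine, up to a constant
factor and for all $n$ and $a$, the best consistency with one query in $a$ time
steps. All our algorithms have smoothness linear in the prediction error.
\end{abstract}

\section{Introduction}

Metrical Task Systems (MTS), due to \citet{BLS}, model online decisions with
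switching costs. An instance consists of a metric space $(M,d)$ with $n$ states,
an initial state $x_0$, and tasks $\ell_1,\dots,\ell_T\colon M\to[0,+\infty]$.
Having seen $\ell_t$, the algorithm picks a state $x_t$ and pays
$d(x_{t-1},x_t)+\ell_t(x_t)$. Caching and $k$-server are special cases. On
worst-case metrics, the best randomized competitive ratio is $\Theta(\log^2 n)$
\citep{BCLL,BCR}.

Learning-augmented algorithms \citep{LV} try to beat such bounds with the help
of a predictor which may be wrong. They are judged by their competitive ratio
with a perfect predictor (\emph{consistency}), by its growth with the prediction
error (\emph{smoothness}), and by its value with an arbitrary predictor
(\emph{robustness}). For MTS, the standard interface is that of \emph{action
predictions} \citep{ACEPS}: the predictor names the current state of a good
offline solution.

Good predictors are expensive to run, so one would like to know how many
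predictions are really needed. \citet{IKPP} raised this question for caching and
asked for an analogue for MTS. \citet{AE} showed that, in caching, $\OPT$ action
predictions give consistency $1$, while $0.5\OPT$ of them are asymptotically no
better than none. For general MTS, they pointed out that a budget proportional
to $\OPT$ has no meaning, since costs can be rescaled. They proved instead that
one query in $a$ time steps gives consistency $O(a)$. Constant consistency then
takes $\Omega(T)$ queries, even if the optimum hardly ever changes its state.

In caching, $\OPT$ is also the number of times the optimum changes its state.
This number is invariant under scaling and makes sense for every MTS, so we use
it to set the budget. A new difficulty appears. In caching, a page fault
announces each move of the optimum. In MTS, the optimum may leave its state
while the tasks there are still cheap, and the algorithm has to guess when to
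ask. We study two regimes.

{\em Bounded number of predictions per move:}
Call a solution \emph{canonical} if it is optimal and has the fewest moves
(steps with $x_t\neq x_{t-1}$) among optimal solutions. Let $m$ be this number
of moves. A predictor is \emph{perfect} if it follows a canonical solution. An
algorithm has \emph{budget} $b$ if, with a perfect predictor, it makes at most
$bm$ queries in expectation. It knows neither $m$ nor $T$.

{\em Well-separated queries:}
As in \citet{AE}, any two queries must be at least $a$ steps apart.

\subsection{Our results}

Below, $\OFF$ is the cost of an arbitrary offline solution and $\eta$ is the
total distance of the received predictions from its states. We write $\varphi$
for the number of received predictions which disagree with a fixed canonical
solution. The additive constant $\alpha$ depends on the metric and on the
parameters, but not on the tasks.

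Our first result gives the exact value of a budget $b\geq1$.

\begin{theorem}\label{thm:large}
Let $b\geq1$, $\epsilon>0$, and
\[ \gd=\frac{2}{2b-1},\qquad \gr=2\big(\sqrt b-\sqrt{b-1}\big)^2 . \]
Every MTS has
\begin{itemize}
\item a deterministic algorithm of cost at most
$(1+\gd+\epsilon)(\OFF+2\eta)+\alpha$, and
\item a $(1+\gr+\epsilon)$-consistent randomized algorithm of cost at most
$3(\OFF+2\eta)+\alpha$,
\end{itemize}
each of which always makes at most $b(m+4\varphi)$ queries. Conversely, there is
an MTS where no deterministic algorithm with budget $b$ is
$(1+\gd-\epsilon)$-consistent, and one where no randomized algorithm with budget
$b$ is $(1+\gr-\epsilon)$-consistent.
\end{theorem}

So one query per move gives consistency $3$ on every metric, and randomization
helps only when $b>1$. As $b$ grows, the deterministic guarantee tends to
$\OFF+2\eta$, which \citet{AE} obtain by querying at every step.

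Below one query per move, the size of the metric starts to matter. Unlike in
caching, a small budget is still useful: its value decays only logarithmically.

\begin{theorem}\label{thm:small}
Let $0<b<1$ and $\rho=1+\log n\cdot\log\min\{1/b,n\}$. Every MTS with $n$ states
has a randomized algorithm which, in expectation, makes at most $bm+4\varphi$
queries and pays at most $O(\rho)(\OFF+2\eta)+\alpha$. There is an MTS with at
most $n$ states where every algorithm with budget $b$ has consistency
$\Omega(\rho)$.
\end{theorem}

Table~\ref{tab} lists some values of the trade-off.

\begin{table}[t]
\centering
\caption{Optimal randomized consistency vs.\ number of queries per move.}
\label{tab}
\begin{tabular}{lcccccc}
\toprule
$b$ & $10$ & $2$ & $1$ & $1/2$ & $1/\log n$ & $1/n$\\
\midrule
consistency & $\approx1.05$ & $\approx1.34$ & $3$ & $\Theta(\log n)$ &
$\Theta(\log n\log\log n)$ & $\Theta(\log^2n)$\\
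\bottomrule
\end{tabular}
\end{table}

Our algorithms make extra queries after receiving wrong answers. In caching this
can be avoided \citep{AE}. In general MTS it cannot, however large $b$ is.

\begin{theorem}\label{thm:hard}
For all $b>0$ and $n$, there is an MTS with at most $n$ states where any
algorithm making at most $bm$ queries in expectation with \emph{every} predictor
has consistency $\Omega(\log n)$.
\end{theorem}

The tools behind Theorem~\ref{thm:small} also settle the second regime. The best
known bound there was $O(\min\{a,\log^2n\})$. We improve it whenever
$\omega(\log n)\leq a\leq n^{o(1)}$. For $a=\log^2n$, for instance, the truth is
$\Theta(\log n\log\log n)$.

\begin{theorem}\label{thm:sep}
Let $\rho'=\min\{a,\ \log n\cdot\log(2+a/\log n),\ \log^2n\}$. Every MTS with
$n$ states has a randomized algorithm which queries once in $a$ steps and has
expected cost $O(\rho')(\OFF+2\eta)$. There is an MTS with at most $n$ states
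where every algorithm making at most $T/a+O(1)$ queries in expectation, at times
of its own choice, has consistency $\Omega(\rho')$.
\end{theorem}

Each of our algorithms can be run in the background and combined with an
$O(\log^2n)$-competitive algorithm by the method of \citet{BB}. This gives
robustness $O(\log^2n)$, loses a factor $1+\epsilon$ and an additive constant,
and needs no further queries.

\subsection{Related work}

The closest work is that of \citet{AE}. We take from it the two regimes and the
use of work functions to absorb prediction errors (Lemma~\ref{lem:W}). Their
$O(a)$ bound builds on \citet{EFKR}, whose advice lower bound shows that it is
tight when $n$ is exponential in $a$. \citet{Mik} proved that $o(T)$ bits of
advice do not beat randomization in finite MTS. This is compatible with
Theorem~\ref{thm:large}, because $m$ can be proportional to $T$.

\citet{DNS} charge a price for each prediction in ski rental and related
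problems. \citet{SV} study metric matching with few action predictions. For MTS,
\citet{CTT} use predictions of dual values, and \citet{LLH} reduce the size of
such predictions by restricting them to landmark states. We know of no earlier
bound for general MTS on the number of queries in terms of the moves of the
optimum.

Between two queries, our algorithms for Theorems~\ref{thm:small}
and~\ref{thm:sep} use the multi-embeddings of \citet{BM} and \citet{Bar} and the
algorithm of \citet{CL}. Rationing a resource through an exponential function of
the remaining supply is a classical device \citep{AAP}. The lower bound in
Section~\ref{sec:rec} follows the $\Omega(\log^2n)$ construction of \citet{BCR}:
the recursive graph, the three stages, the chunks and the escape price come from
their work. We use many parallel branches instead of two, and a different
accounting which also bounds the length of the input.

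\section{Preliminaries}

Logarithms are binary, $n\geq2$, and $D$ is the diameter of $M$. Each task is
finite at some state. An algorithm is $c$-consistent if its expected cost with a
perfect predictor is at most $c\OPT+\alpha$. Our algorithms may make additional
moves between tasks. By the triangle inequality, omitting them does not increase
the cost.

\subsection{Action predictions and work functions}

A predictor is a sequence of states $p_1,\dots,p_T$ fixed together with the
input, and $p_0=x_0$. After seeing $\ell_t$ and before moving, the algorithm may
\emph{query} and learn $p_t$. The error with respect to a solution
$o_1,\dots,o_T$ is $\eta=\sum_t d(p_t,o_t)$, summed over the queried steps. If
the query times are random, $\eta$ and $\varphi$ denote the largest values over
the random choices.

For $s\leq t$, the \emph{work function} $w_{s,t}(x,y)$ is the least cost of
starting at $x$, serving $\ell_{s+1},\dots,\ell_t$, and then moving to $y$. It
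is $1$-Lipschitz in $x$ and in $y$, and
$w_{r,t}(x,z)\leq w_{r,s}(x,y)+w_{s,t}(y,z)$.

\begin{lemma}\label{lem:W}
Let $t_1<\dots<t_j$ be query times and $t_0=0$. Then
$\sum_{i\leq j} w_{t_{i-1},t_i}(p_{t_{i-1}},p_{t_i})$ is at most $2\eta$ plus
the cost of the offline solution until time $t_j$.
\end{lemma}
\begin{proof}
The $i$th term is at most the cost of the offline solution on $(t_{i-1},t_i]$
plus the errors at the two endpoints.
\end{proof}

We call $x$ \emph{stable} on $(s,t]$ if
$\sum_{s<r\leq t}\ell_r(x)=w_{s,t}(x,x)$, that is, if no round trip from $x$
beats staying there. Both observations below follow by splicing solutions.

\begin{observation}\label{obs:stable}
If $x$ is stable on an interval, it is stable on every subinterval. Staying at
$x$ during the interval costs at most $2D$ more than any solution pays there.
\end{observation}

\begin{observation}\label{obs:opt}
A canonical solution $o$ pays exactly $w_{s,t}(o_s,o_t)$ on $(s,t]$. In
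particular, if it does not move during $(s,t]$, then $o_s$ is stable there. No
solution on $(s,t]$ with the same cost and the same states at times $s$ and $t$
has fewer moves.
\end{observation}

The next lemma bounds the cost of learning about a move too late.

\begin{lemma}\label{lem:late}
Consider a path of cost $v$ which starts at $q$, serves
$\ell_{r+1},\dots,\ell_t$, and ends at $q'$. Let $y$ be its state at time $t-1$.
Then $w_{t-1,t}(q,q')\leq v$. If $q$ is stable on $(r,t-1]$ and staying there
costs $S$, then
\[ S+w_{t-1,t}(q,q')\leq v+\min\{S,\,2d(q,y)\}. \]
\end{lemma}
\begin{proof}
Let $A$ be the cost of the path until time $t-1$. We have
$w_{t-1,t}(q,q')\leq d(q,y)+v-A$ and $d(q,y)\leq A$. Stability gives
$S\leq A+d(q,y)$.
\end{proof}

\subsection{MTS with bounded aspect ratio}

The aspect ratio of a metric is its diameter divided by its least positive
distance. We use two known results.
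\begin{itemize}
\item \citep[Theorem 7]{Bar}. For every metric $X$ with at most $n$ points and
aspect ratio at most $\Delta$, there is an ultrametric $Y$ with at most $n^2$
points and a $1$-Lipschitz map $Y\to X$, such that each walk in $X$ is the image
of a walk in $Y$ at most $O(\log\min\{2\Delta,n\})$ times longer.
\item \citep[Theorem 1.3]{CL}. MTS on an ultrametric $Y$ has a randomized
algorithm of expected cost $O(\log|Y|)\OPT+O(\diam Y)$.
\end{itemize}
We may truncate the distances in $Y$ at $\diam X$. Infinite costs are removed by
replacing $\ell_t(x)$ with $\min_y(\ell_t(y)+2d(x,y))$ and serving tasks by
round trips. Running the algorithm on $Y$ and projecting it to $X$ gives the
following.

\begin{proposition}\label{prop:aspect}
On a metric $X$ with at most $n$ points and aspect ratio at most $\Delta$, there
is a randomized algorithm without predictions of expected cost
$O(\log n\cdot\log\min\{2\Delta,n\})\,(\OPT+\diam X)$.
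\end{proposition}

\section{Bounded number of predictions per move}

In this section we prove the upper bounds of Theorems~\ref{thm:large}
and~\ref{thm:small}. We start with $b\geq1$ and write $\beta=b-1$.

Algorithm $\wait$ stays at the last predicted state $q$. If $q$ stops being
stable, an optimum that was at $q$ must have moved, and this move pays for a
query. The rest of the budget is kept in a \emph{balance} $z$ and spent on
speculative queries. These are made whenever the cost paid at $q$ passes one of
a sequence of \emph{marks}. The larger the balance, the denser the marks, so
their spacing adapts to the unknown cost per move of the optimum.

Fix a small $\kappa>0$ and let $\Phi(y)=He^{-\kappa y}$ for $y\in\mathbb R$.
Choose $H$ so that $\kappa H\geq2D$ and, if $b>1$, also
$\gr(\Phi(3)-\Phi(3+\beta))\geq2D$. For $c\geq0$ we have
\begin{equation}\label{eq:phi}
c\kappa\,\Phi(y+c)\leq\Phi(y)-\Phi(y+c)\leq c\kappa\,\Phi(y).
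\end{equation}
The algorithm works in cycles (Algorithm~\ref{alg:wait}). The first one has
$s=0$, $q=x_0$ and $z=0$.

\begin{algorithm2e}
\caption{$\wait$ (one cycle, starting at time $s$ in state $q=p_s$ with balance $z$)}
\label{alg:wait}
$U:=1$ (deterministic version), or $U$ uniform in $(0,1)$ (randomized version)\;
place marks $g_i:=\Phi(z-i+1-U)-\Phi(z)$ for $i=1,\dots,\lfloor z\rfloor$, and set $S_s:=0$\;
\For{$t=s+1,s+2,\dots$}{
  $S_t:=S_{t-1}+\ell_t(q)$\;
  \lIf{$q$ is not stable on $(s,t]$, or $[S_{t-1},S_t)$ contains a mark}{query $p_t$}
  \eIf{$q$ is not stable on $(s,t]$, or a query returned $p_t\neq q$}{
    serve $\ell_t$ and move to $p_t$ at cost $w_{t-1,t}(q,p_t)$\;
    $k:=$ the number of marks smaller than $S_{t-1}$\;
    $\mu:=1$ if a solution on $(s,t]$ from $q$ with at most one move has state $p_t$
    at time $t$ and cost $w_{s,t}(q,p_t)$, and $\mu:=2$ otherwise\;
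    start a new cycle at time $t$ with balance $z':=z-k-1+b\mu$\;
  }{serve $\ell_t$ at $q$\;}
}
\end{algorithm2e}

\subsection{Analysis of deterministic Wait}

\begin{lemma}\label{lem:budget}
Both versions of $\wait$ make at most $b(m+4\varphi)$ queries.
\end{lemma}
\begin{proof}
The balance stays nonnegative, because $k\leq z$ and $b\mu\geq1$. A completed
cycle makes at most $k+1$ queries, and the unfinished one makes at most its
balance. By the update rule, these bounds add up to $b\sum\mu$.

Consider a completed cycle in which $p_s$ and $p_t$ agree with the canonical
solution. This solution moves during $(s,t]$, since otherwise $q$ would be
stable and $p_t=q$. By Observation~\ref{obs:opt}, $\mu$ is the minimum of $2$
and its number of moves in the cycle. At most $2\varphi$ cycles have a wrong
endpoint, so $\sum\mu\leq m+4\varphi$.
\end{proof}

\begin{lemma}\label{lem:det}
Both versions of $\wait$ pay at most $3(\OFF+2\eta)+2D$. The deterministic
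version pays at most $(1+\gd e^{\kappa b})(\OFF+2\eta)+\alpha$.
\end{lemma}
\begin{proof}
In the unfinished cycle, $\wait$ pays at most $2D$ more than the offline
solution (Observation~\ref{obs:stable}). Consider a completed cycle $(s,t]$. Let
$r$ be the time of its last query before $t$, or $r=s$ if there is none, and let
$v=w_{r,t}(q,p_t)$. All queries in $(s,t)$ returned $q$, which was stable. So
the cycle contributes $S_r+v$ to the sum in Lemma~\ref{lem:W}. By
Lemma~\ref{lem:late}, the algorithm pays $S_r+v+L$, where
\[ L\leq\min\{S_{t-1}-S_r,\ 2v,\ 2D\}. \]
The bound $L\leq2v$ proves the first claim.

Now let $U=1$, $\gamma=\gd$, $g_0=0$ and $\theta=\kappa\Phi(z-k-1)$. Passing a
mark triggers a query, so $S_r\geq g_k=\Phi(z-k)-\Phi(z)$. If
$k<\lfloor z\rfloor$, then $L\leq g_{k+1}-g_k\leq\theta$ by \eqref{eq:phi}. If
$k=\lfloor z\rfloor$, then $L\leq2D\leq\kappa H\leq\theta$. Since
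$z'\geq z-k+\beta$, inequality \eqref{eq:phi} also gives
$\Phi(z-k)-\Phi(z')\geq\beta\theta e^{-\kappa b}$. Using
$\gamma\beta+\gamma/2=1$, we get
\[ L=\gamma\beta L+\tfrac{\gamma}{2}L\leq\gamma\beta\theta+\gamma v
\leq\gamma e^{\kappa b}\big(S_r+v+\Phi(z)-\Phi(z')\big). \]
Over all cycles, the differences $\Phi(z)-\Phi(z')$ add up to at most $H$.
Lemma~\ref{lem:W} completes the proof.
\end{proof}

\subsection{Analysis of randomized Wait}

With randomly shifted marks, the optimum cannot time its move to come just after
a query.

\begin{lemma}\label{lem:rand}
The randomized version of $\wait$ is $(1+\gr e^{(2b+2)\kappa})$-consistent.
\end{lemma}
\begin{proof}
For $b=1$ this follows from Lemma~\ref{lem:det}, so let $b>1$. Write
$\gamma=\gr$ and $\Lambda=\gamma e^{(2b+1)\kappa}$. The number
$\xi=\sqrt b-\sqrt\beta$ satisfies $1/\xi-\xi=2\sqrt\beta$ and $\gamma=2\xi^2$.
Hence
\begin{equation}\label{eq:gamma}
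(1-\gamma/2)^2=2\gamma\beta
\qquad\text{and}\qquad
\gamma(2b-1)=1+\gamma^2/4\geq1 .
\end{equation}

The predictor follows a canonical solution $o$. Condition on everything before
the start of a cycle. Let $t^*$ be the time of the first move of $o$ after $s$,
or $T+1$ if there is none. Let $x$ be the cost of staying at $q$ during
$(s,t^*-1]$. By Observation~\ref{obs:opt}, the cycle does not end before $t^*$.
It ends at the first query made at a time $t\geq t^*$: if $p_t=q$ and $q$ were
stable, then staying at $q$ would cost the same as $o$ and have fewer moves.
Thus $k$ is the number of marks smaller than $x$. We define $k$ in this way also
if the cycle is unfinished. The change of $\Phi$ splits into a rise
$R=\Phi(z-k)-\Phi(z)$ and, in a completed cycle, a fall $F=\Phi(z-k)-\Phi(z')$.

\emph{The rise.} Define $u\geq0$ by $\Phi(z-u)-\Phi(z)=x$. Then
$k=\min\{k^*,\lfloor z\rfloor\}$ for $k^*=\lceil u-U\rceil$. The variable $k^*$
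equals $\lfloor u\rfloor$ or $\lceil u\rceil$ and has mean $u$. The slope of
$\Phi$ changes by a factor $e^\kappa$ over a unit interval, so
\begin{equation}\label{eq:rise}
\E[R]\leq e^\kappa x .
\end{equation}

\emph{The fall.} If the cycle is completed at time $t$, let $v$ be the cost of
$o$ on $(t^*-1,t]$. By Lemma~\ref{lem:late}, the algorithm pays $x+v+L$ with
$L\leq\min\{S_{t-1}-x,\,2d(q,o_{t-1})\}$. We claim that
\begin{equation}\label{eq:fall}
\E\big[(L-\gamma v-\Lambda F)\cdot\one[\text{the cycle is completed}]\big]\leq0 .
\end{equation}
If $z-u<2$, then $z-k<3$. Therefore $F\geq\Phi(3)-\Phi(3+\beta)$, and
$\Lambda F\geq2D\geq L$ by the choice of $H$.

Suppose that $z-u\geq2$. Then $k=k^*$ and the mark $g_{k+1}$ exists. The
variable $V=k+U-u$ is uniform in $[0,1)$, and $g_{k+1}=\Phi(z-u-V)-\Phi(z)$. Put
$\theta=\kappa\Phi(z-u-1)$. From \eqref{eq:phi} and $z'\leq z-u+2b$ we obtain
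\[ L\leq g_{k+1}-x\leq\theta V
\qquad\text{and}\qquad \Lambda F\geq\gamma(b\mu-1)\theta . \]
If $\mu=2$, then $\Lambda F\geq\theta\geq L$ by \eqref{eq:gamma}. If $\mu=1$,
the move at $t^*$ is the only move of $o$ in the cycle. Its length $\delta$ does
not depend on $U$, and $L\leq2\delta$ and $v\geq\delta$. So in this case
\[ L-\gamma v-\Lambda F\leq\psi(V):=\min\{\theta V,2\delta\}-\gamma\delta-\gamma\beta\theta . \]
With $y=\min\{2\delta/\theta,1\}$, equation \eqref{eq:gamma} gives
\[ \E[\psi(V)]\leq\theta\Big(y-\frac{y^2}{2}-\frac{\gamma y}{2}-\gamma\beta\Big)
\leq\theta\Big(\frac{(1-\gamma/2)^2}{2}-\gamma\beta\Big)=0 . \]
The cycle ends when $q$ stops being stable or $S_t$ exceeds $g_{k+1}$, so its
end time is nondecreasing in $V$. Hence the values of $V$ for which it is
completed with $\mu=1$ form an initial segment of $[0,1)$. As $\psi$ is
nondecreasing, its integral over this segment is also at most $0$. This proves
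\eqref{eq:fall}.

Now sum over the cycles. We have $\sum F\leq H+\sum R$ and
$\sum x+\sum v\leq\OPT$. By \eqref{eq:rise} and \eqref{eq:fall},
$\E\sum L\leq\Lambda e^\kappa\OPT+\Lambda H$. The algorithm pays at most
$\OPT+\sum L+2D$.
\end{proof}

For small enough $\kappa$, Lemmas~\ref{lem:budget}--\ref{lem:rand} give the
upper bounds of Theorem~\ref{thm:large}.

\subsection{Fewer queries than moves}

Let $b\leq1/2$ and $m_0=\lceil2/b\rceil$. Algorithm $\explore$ tries to let
$m_0$ moves of the optimum pass between two queries. It keeps a guess $\tau$ of
their total cost, initially equal to its maximum value $\tau_0=m_0nD$, and works
in epochs (Algorithm~\ref{alg:explore}).

Epochs with $\tau=\tau_0$ consist of \emph{blocks}. A block starting at time $s$
ends at the first $t$ such that no state is stable on $(s,t]$. In its earlier
steps, the algorithm occupies a state which is still stable, and it changes the
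state only when it has to. It serves the last task of the block at a cheapest
state.

\begin{observation}\label{obs:block}
A canonical solution moves in every completed block, by
Observation~\ref{obs:opt}. The algorithm uses at most $n$ stable states in a
block. By Observation~\ref{obs:stable}, it pays there at most $(3n+1)D$ more
than any solution.
\end{observation}

\begin{algorithm2e}
\caption{$\explore$ (one epoch, starting at time $s$ in state $q=p_s$ with guess $\tau$)}
\label{alg:explore}
\eIf{$\tau=\tau_0$}{
  serve $m_0$ consecutive blocks, query $p_t$ in their last step $t$, and move to $p_t$\;
}{
  $X:=\{x: d(q,x)\leq\tau\}$, with distances $\max\{d(x,y),\tau/m_0\}$ for $x\neq y$\;
  follow the algorithm of Proposition~\ref{prop:aspect} on $X$ as long as some solution
  from $q$ serves the tasks of the epoch with at most $m_0$ moves and cost at most $\tau$\;
  at the first step $t$ with no such solution, return to $q$ and query $p_t$\;
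  serve $\ell_t$ and move to $p_t$ at cost $w_{t-1,t}(q,p_t)$\;
}
\leIf{$\tau<\tau_0$ and $w_{s,t}(q,p_t)>\tau$}{double $\tau$}{halve $\tau$}
\end{algorithm2e}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:small}]
Let $b\leq1/2$. The epochs and the guesses do not depend on the random choices.

\emph{Queries.} Consider an epoch which halves $\tau$ and whose two endpoint
predictions are correct. If $\tau=\tau_0$, the canonical solution makes at least
$m_0$ moves in it by Observation~\ref{obs:block}. Otherwise, it pays
$w_{s,t}(q,p_t)\leq\tau$, so it makes more than $m_0$ moves by the choice of
$t$. Hence there are at most $m/m_0+2\varphi$ halvings. The guess starts at its
maximum, so there are no more doublings than halvings. Each completed epoch has
one query, which gives at most $bm+4\varphi$ queries.

\emph{Cost.} Write $w=w_{s,t}(q,p_t)$ for a completed epoch. If $\tau=\tau_0$,
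the epoch costs at most $w+4\tau$ by Observation~\ref{obs:block}. Otherwise, $X$
has diameter at most $2\tau$ and aspect ratio at most $2m_0$. A solution with at
most $m_0$ moves and cost at most $\tau$ stays in $X$ and costs at most $2\tau$
in the new distances, which dominate $d$. By Proposition~\ref{prop:aspect} and
Lemma~\ref{lem:late}, the expected cost of the epoch is at most $w+O(\rho)\tau$.
Likewise, the unfinished epoch costs at most $O(\rho)\tau_0$ more than the
offline solution pays in it.

The guesses of the doubling epochs add up to at most $\sum w$. Comparing the
total increase and decrease of $\tau$, those of the halving epochs add up to at
most $2\tau_0+2\sum w$. Lemma~\ref{lem:W} now gives the bound on the cost.

For $1/2<b<1$, run $\wait$ with budget $1$ with probability $2b-1$, and
$\explore$ with budget $1/2$ otherwise. The expected number of queries is at
most $bm+4\varphi$. The factor in front of $\OFF+2\eta$ is at most
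$3+O((1-b)\log n)=O(\rho)$.
\end{proof}

\section{Well-separated queries}

Within $a$ steps, errors in position of relative size $\log n/a$ add only
$O(\log n)$ to the competitive ratio. We can therefore discard all smaller
scales.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sep}]
We query at multiples of $a$. Consider a window $(s,s+a]$ with $q=p_s$, and let
$v_t=\min_y w_{s,t}(q,y)$, which is nondecreasing in $t$. While $v_t=0$, we stay
at $q$ for free. For each $\tau=2^j$, $j\in\mathbb Z$, the steps with
$v_t\in(\tau/2,\tau]$ form a phase, which we serve as follows.

Let $\sigma=\tau\min\{1,\log n/a\}$. Let $X\ni q$ be a maximal subset of the
ball of radius $\tau$ around $q$ with pairwise distances greater than $\sigma$.
Define tasks on $X$ by $\ell'_t(x)=\min\{\ell_t(y):d(x,y)\leq2\sigma\}$. We
simulate the algorithm of Proposition~\ref{prop:aspect} on these tasks from the
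start of the window. During the phase we follow it and serve each real task by a
round trip of length at most $4\sigma$. At the end of the phase we return to
$q$. This adds at most $2\tau+4a\sigma=O(\tau\min\{a,\log n\})$ to the simulated
cost.

Some solution $o$ from $q$ serves the window up to the end of the phase at cost
at most $\tau$. Track it by a point $x\in X$, initially $q$. Whenever
$d(x,o_t)>2\sigma$, move $x$ to a point of $X$ within $\sigma$ of $o_t$. Since
the previous move of $x$, the solution $o$ has been displaced by more than
$\sigma$, so $x$ moves by at most three times this displacement. Also,
$\ell'_t(x)\leq\ell_t(o_t)$. The optimum of the simulated instance is therefore
at most $3\tau$.

If $a\leq\log n$, then $X=\{q\}$ and the simulated cost is at most $3\tau$.
Otherwise, $X$ has aspect ratio at most $2a/\log n$. In both cases the phase
costs $O(\rho')\tau$ in expectation. The values of $\tau$ in a window add up to
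at most $4v_{s+a}$. Both $v_{s+a}$ and the cost of the final move from $q$ to
$p_{s+a}$ are at most $w_{s,s+a}(q,p_{s+a})$. In an unfinished window,
$v_T\leq\OFF+\eta$. The bound follows from Lemma~\ref{lem:W}.
\end{proof}

\section{Conclusions}

The number of action predictions needed in an MTS is governed by the number of
moves of the optimum. One query per move is the threshold for consistency
independent of $n$. Above it, the trade-off is known exactly, and below it, up
to a constant factor. We have not optimized the additive constants, and we have
not determined the trade-off for individual metrics or for special cases such as
$k$-server.

\section{Lower bounds}

A \emph{request} of a set $A$ is the task with cost $0$ on $A$ and $+\infty$
elsewhere. Except in the proof of Theorem~\ref{thm:hard}, our inputs are long
sequences of \emph{rounds}, each ending with a request of a single state. The
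predictor follows a canonical solution of each round, chosen as a function of
that round alone. It is therefore perfect, and its earlier answers say nothing
about the random choices of the current round. The \emph{loss} in a round is the
cost of the algorithm minus the optimal cost, and it is nonnegative. The number
of rounds tends to infinity, so additive constants in the cost and in the number
of queries play no role.

\subsection{At least one query per move}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:large}]
We assign a price $\lambda>0$ to each query. Take an integer $h$ with
$2h\geq3+\lambda$, and large integers $J$ and $K>h+1$. The metric is the
complete bipartite graph with $K^h$ vertices on each side. A round starting at
$q$ begins with \emph{charges}: tasks of cost $2/J$ at $q$ and $0$ elsewhere.
There are two kinds of rounds.
\begin{itemize}
\item A \emph{false alarm} has at most $J$ charges and then requests $\{q\}$.
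The canonical solution stays at $q$ and pays at most $2$.
\item A \emph{real round} has $J$ charges and then requests
$A_0\supset\dots\supset A_h=\{q'\}$. Here $A_0$ is the side opposite to $q$, and
$A_i$ is a uniformly random subset of $A_{i-1}$ of size $|A_{i-1}|/K$. The
canonical solution moves to $q'$ at once and pays $1$.
\end{itemize}
Fix the random bits of the algorithm and the earlier rounds. Let $Q$ be the
number of queries in the current round. Call the algorithm \emph{eager} if, on a
sequence of $J$ charges, it makes a query before it has left $q$.

We claim that if it is not eager, then in a real round
\begin{equation}\label{eq:real}
\text{loss}+\lambda Q\geq2+\lambda
\qquad\text{with probability at least }1-(h+1)/K .
\end{equation}
With this probability, two things hold. First, if the algorithm leaves $q$
during the charges, then its first move does not go to $q'$. Second, for every
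$i\geq1$ such that it has not queried before $A_i$ is revealed, its state at
that moment is outside $A_i$. Now if $Q=0$, it pays at least $2h\geq3+\lambda$.
If $Q\geq1$, it pays at least $3$: either it pays all the charges and then
moves, or it travels from $q$ to $q'$ through a third vertex. This proves
\eqref{eq:real}.

\emph{Deterministic algorithms.} Let $\lambda=2\gd$. If the algorithm is eager,
play a false alarm whose charges stop at its first query. Otherwise, play a real
round with sets for which \eqref{eq:real} holds. After $f$ false alarms and $r$
real rounds we have $m=r$, so the total loss is at least
\[ \lambda f+(2+\lambda)r-\lambda br=\gd\,(2f+r). \]
Since $\OPT\leq2f+r$ and $2f+r\to\infty$, the consistency is at least $1+\gd$.

\emph{Randomized algorithms.} We may assume $b>1$, because an algorithm with
budget $1$ has every larger budget and $\gr$ is continuous in $b$. Let
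\[ \lambda=2\big(\sqrt{b/\beta}-1\big),\qquad
\pi=\frac{\lambda}{2+\lambda}=1-\sqrt{\beta/b}. \]
Each round is independently real with probability $\pi$. Otherwise, it is a
false alarm with a number of charges uniform in $\{1,\dots,J\}$. In expectation,
the optimum pays at most $1+1/J$ per round and makes $\pi$ moves.

Suppose that the algorithm is eager and first queries at the $j$th charge,
having paid $y=2(j-1)/J$. A false alarm reaches this charge with probability
$1-y/2$, and in a real round the loss is at least $y$. Since
$(1-\pi)\lambda=2\pi$,
\[ \E[\text{loss}+\lambda Q]\geq(1-\pi)(1-y/2)\lambda+\pi(y+\lambda)=\pi(2+\lambda). \]
If it is not eager, \eqref{eq:real} gives the same bound up to the factor
$1-(h+1)/K$. The budget allows $b\pi$ queries per round on average. So, up to a
term vanishing as $K\to\infty$, the average expected loss per round is at least
\[ \pi(2+\lambda)-\lambda b\pi=\pi(2-\lambda\beta)
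=\frac{\sqrt b-\sqrt\beta}{\sqrt b}\cdot2\sqrt b\,\big(\sqrt b-\sqrt\beta\big)=\gr .\qedhere \]
\end{proof}

\subsection{Halving rounds}

A \emph{halving round} is a real round with $K=2$ and no charges. The optimum
makes one move in it and pays $1$.

\begin{observation}\label{obs:half}
Suppose that an algorithm serves a halving round without predictions, and may
stop at any request instead of serving it. If it stops with probability $p$,
then its expected cost before stopping is at least $h-(h+2)p$.
\end{observation}
To see this, charge $2$ for stopping. Each of $A_1,\dots,A_h$ excludes the
current state with probability $1/2$. So each of them that the algorithm reaches
costs at least $1$ in expectation, and it reaches at least $h(1-p)$ of them in
expectation.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $h=\lfloor\log n\rfloor-3$, where we may assume $h\geq2$, and let
$c=\lceil4b\rceil$. Take two copies $X$ and $Y$ of the complete bipartite graph
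with $2^h$ vertices per side, and scale $Y$ by $1/c$. Add a separate initial
state, and set all distances between these three parts to $h+2$.

The first request consists of one vertex of $X$ and one of $Y$. Then come $r$
periods, each formed by one halving round in $X$ and $c$ halving rounds in $Y$.
To each request in one copy we add the latest request in the other copy. The
final request is the current vertex of either $X$ or $Y$. A period costs $1$ in
each copy, so the optimum stays in the copy of the final request throughout.

The predictor follows the solution in $Y$. If the final request is in $X$, then
$m=r+1$. So the algorithm makes at most $b(r+1)$ queries in expectation before
the final request, whichever it is. If the final request is in $Y$, the
predictor is perfect and $\OPT=r+h+2$.

Consider a period, and let $p$ be the probability that the algorithm changes
copies in it. This costs at least $(h+2)p$. If the algorithm starts the period
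in $X$, we stop it when it changes copies. The predictions are independent of
the sets in $X$, so Observation~\ref{obs:half} gives a total expected cost of at
least $h$. If it starts in $Y$, we also stop it in each round at its first
query. With $Q$ queries in the period, the total is then at least
$h-(h+2)\E[Q]/c$. The average cost per period is thus at least $h/2-o(1)$.
\end{proof}

\subsection{Scarce queries}\label{sec:rec}

We now need rounds which are short and in which the optimum moves few times, but
which are as hard as possible. A \emph{player} serves requests in a graph online
and without predictions. At any request it may instead \emph{quit}, paying a
stated price and nothing afterwards.

\begin{lemma}\label{lem:course}
Let $h\geq h_0=10^4$ and $i\geq0$ be integers, $D_i=2\cdot3^i$ and $u_i=D_i/8$.
There is a graph $G_i$ with at most $(3\cdot2^h)^{i+1}$ vertices, with an entry
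and an exit at distance $D_i$ that are exchanged by an automorphism. There is
also a random request sequence ending with the exit alone, called a
\emph{course}. It consists of a random number $N$ of \emph{full} chunks followed
by one \emph{final} chunk, and it has the following properties.
\begin{enumerate}
\item[(a)] It can be served from the entry at cost $D_i$.
\item[(b)] $N\leq2^ih$, and each chunk has at most $2\cdot32^i$ requests.
\item[(c)] Condition on the random choices of the earlier chunks, which
determine whether another chunk follows. Let a player start the next chunk in
the latest request (at the entry, for the first chunk), with quitting price
$D_i$. Then
\[ \E\big[\text{cost in the chunk}+2u_i\cdot\one[\text{the chunk is final}]\big]\geq u_i . \]
\item[(d)] $\E[N]\geq h\,(1+i/3000)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The graph $G_0$ has a set $A_0$ of $2^h$ vertices, each adjacent to the entry
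and to the exit. Let $A_j$ be a uniformly random half of $A_{j-1}$. The full
chunks are $(A_0,A_1),(A_2),\dots,(A_h)$, and the final chunk requests the exit.
Each full chunk costs at least $1$ in expectation, so (a)--(d) hold.

\paragraph{Construction.}
The graph $G_{i+1}$ consists of $2^h$ parallel \emph{branches} from the entry to
the exit, each a series of three copies of $G_i$. Distinct middle copies are at
distance at least $2D_i$. For each of the three positions, there is a
$1$-Lipschitz \emph{folding} map $G_{i+1}\to G_i$. It identifies all copies in
that position with $G_i$ and collapses the earlier and later copies to the entry
and the exit.

Let $\bar N\geq h$ be the mean of $N$ at level $i$, and let
$r=2\lfloor\bar N/4\rfloor$, so that $\bar N/4\leq r\leq\bar N/2$. The new
course has three stages, divided into \emph{steps}.

In stage 1, one course of level $i$ is presented simultaneously in all first
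copies, one chunk per step. Stage 3 does the same in the last copies, with a new
course.

In stage 2, each branch has its own independent course in its middle copy, and
all branches are initially alive. In each step, every living branch is
independently \emph{active} with probability $p$, where $p=1/2$ in steps
$2,\dots,r+1$ and $p=1$ in the other steps. The active branches present their
next chunks in parallel. A living branch with nothing to present repeats its
latest request, initially the entry of its copy. The actual request is the union
over the living branches. At the end of the step, the branches which have
presented their final chunk die. If none is left, the stage ends. Otherwise, the
step closes with one more request: the union of the latest requests of the
survivors.

Set $p=1$ in stages 1 and 3. The \emph{credit} of a step is $p-2$ if it is the
last step of its stage, and $p$ otherwise. We group consecutive steps into
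chunks, closing a chunk as full as soon as its credit is at least $3$. The
remaining steps form the final chunk. It is nonempty, because the very last step
has negative credit.

\paragraph{Properties (a) and (b).}
For (a), use a branch which is alive in the last step of stage 2. The three
stages have at most $3(2^ih+1)+r\leq6\cdot2^ih$ steps, and a full chunk takes at
least three. This bounds $N$. The three steps that end the stages have total
credit at least $-7/2$, and every other step has credit at least $1/2$. So a
chunk has at most $16$ steps, each with at most $2\cdot32^i+1$ requests.

\paragraph{Property (c).}
We first show that, even with quitting price only $2D_i$, each step satisfies,
conditionally on the earlier steps,
\begin{equation}\label{eq:step}
\E[\text{cost in the step}]\geq u_i\,\E[\text{credit of the step}].
\end{equation}
In stages 1 and 3, this is (c) at level $i$ applied to the folded player.

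In stage 2, the player starts in the latest request of a living branch $j$.
Suppose that $j$ is active, and fix the random choices of the other branches.
Simulate a player on the chunk of branch $j$. It copies the real player, and
quits at price $D_i$ when the real player quits or moves to another branch.
Either of these events costs the real player at least $2D_i\geq D_i+2u_i$. If
neither happens in the step and the chunk of $j$ is final, then the stage must
have ended. Therefore
\[ \text{real cost}+2u_i\one[\text{the stage ends}]\ \geq\
\text{simulated cost}+2u_i\one[\text{the chunk of $j$ is final}]. \]
The right-hand side has mean at least $u_i$. Branch $j$ is active with
probability $p$ and the left-hand side is always nonnegative, so
\eqref{eq:step} follows.

Any run of consecutive steps has credit at least $-3$. Indeed, with at most two
stage ends its credit is at least $-5/2$. With three, it contains all of
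stage 2, whose credit is at least $-1$ because its first step has $p=1$.

Let $C$ be the credit of the steps of the chunk which the player starts. The
true quitting price is $D_{i+1}=2D_i+8u_i$. Summing \eqref{eq:step} over these
steps, the expected cost in the chunk is at least
$u_i\,\E[C+8\cdot\one[\text{quit}]]$. The quantity $C+8\cdot\one[\text{quit}]$
is at least $3$ if the player quits or the chunk is full, and at least $-3$
otherwise. As $u_{i+1}=3u_i$, this is (c).

\paragraph{Property (d).}
Let $N_j$ be the number of full chunks in the course of branch $j$ in stage 2.
Let $Z_j$ be the sum of $p$ over the steps in which $j$ is alive. The $Z_j$ are
independent and identically distributed. Branch $j$ is active exactly $N_j+1$
times, so $\E[Z_j]=\bar N+1$. The credit of stage 2 is $\max_jZ_j-2$. Hence the
expected total credit is $3\bar N-3+\Gamma$, where
\[ \Gamma=\E\big[\max_jZ_j-Z_1\big]=\E\big[(\max_{j\geq2}Z_j-Z_1)^+\big]. \]
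A full chunk has credit $3$ or $7/2$. The latter requires a step with $p=1/2$
and a later step with $p=1$, so it happens at most once. The final chunk has
credit at most $5/2$. The new mean therefore satisfies
$\bar N'\geq\bar N-2+\Gamma/3$.

It remains to bound $\Gamma$. Let $B_j$ be the number of successes among the $r$
fair coins of branch $j$. For fixed coins, $Z_j$ is nondecreasing in $N_j$, and
\[ Z_j=N_j+1+r/2-B_j\qquad\text{whenever }N_j\geq r . \]
Let $g=\lfloor\sqrt{rh}/16\rfloor\leq r/8$. For even $r$ and integer
$0\leq g\leq r/8$, we have $\Pr[B_j\leq r/2-g]\geq\frac1{15}e^{-16g^2/r}$
\citep[Proposition 7.3.2]{MV}. This is at least $\frac1{15}e^{-h/16}$.

Let $\nu$ be the larger of $r$ and an integer median of $N_1$. With probability
at least $1/4$, both $N_1\leq\nu$ and $B_1\geq r/2$, and then $Z_1\leq\nu+1$. By
independence,
\[ \Gamma\geq\tfrac14\,\E\big[(\max_{j\geq2}Z_j-\nu-1)^+\big]. \]
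If $\nu=r$, the last expectation is at least $\bar N-r\geq g$. Otherwise, $\nu$
is a median. Each of the $2^h-1$ other branches then has $Z_j\geq\nu+1+g$ with
probability at least $e^{-h/16}/30$, so some branch does with probability at
least $1/2$. In both cases $\Gamma\geq g/8$. Since
$g\geq\sqrt{\bar Nh}/32-1$ and $\bar N\geq h\geq10^4$,
\[ \bar N'\geq\bar N+\frac{\sqrt{\bar Nh}}{768}-3
\geq\bar N+\frac{\sqrt{\bar Nh}}{1000}
\geq\Big(\sqrt{\bar N}+\frac{\sqrt h}{3000}\Big)^2 .\qedhere \]
\end{proof}

Now let the rounds be independent courses in $G_i$, run alternately from the
entry to the exit and back. In each round the optimum pays $D_i$, so it makes at
most $D_i$ moves. By (b), a round has at most $h\cdot64^{i+1}$ requests.

\begin{lemma}\label{lem:few}
Suppose that an algorithm has budget $b\leq6^{-(i+1)}$, or that it makes at most
$T/a+O(1)$ queries in expectation for some $a\geq h\cdot256^{i+1}$. Then its
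consistency on $G_i$ is $\Omega(h(i+1)^2)$.
\end{lemma}
\begin{proof}
Let $p$ be the probability that the algorithm queries in a given round. In both
cases, the average of $p$ over sufficiently many rounds is at most $2^{-i-1}$.
Turn the algorithm into a player who quits at its first query in the round. This
player starts at least $\E[N]-2^ihp$ chunks in expectation. Summing (c) over
them,
\[ \E[\text{cost of the algorithm in the round}]+D_ip+2u_i\geq u_i\big(\E[N]-2^ihp\big). \]
So the average cost per round is at least
$u_i(\E[N]-h/2-10)\geq D_i\,\E[N]/32$. Now use (d).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:small} and~\ref{thm:sep}]
Consistency is always at least $1$, so we may assume $\log n\geq2h_0$. Put
$k_0=\lfloor\log n/(2h_0)\rfloor$. For $1\leq k\leq k_0$, choose $i=k-1$ and
$h=\lfloor\log n/(2k)\rfloor\geq h_0$. Then $G_i$ has at most $4^{hk}\leq n$
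vertices, and the bound of Lemma~\ref{lem:few} is $\Omega(k\log n)$.

\emph{Theorem~\ref{thm:small}.} For $b\leq1/6$, take
$k=\min\{\lfloor\log_6(1/b)\rfloor,k_0\}$. For $1/6<b<1$, use halving rounds
with $h=\lfloor\log n\rfloor-1$ and stop the algorithm at its first query in
each round. By Observation~\ref{obs:half}, its consistency is at least
$\max\{1,(1-b)h-2\}=\Omega(\rho)$.

\emph{Theorem~\ref{thm:sep}.} For $a\geq256\log n$, take
$k=\min\{\lfloor\log_{256}(a/\log n)\rfloor,k_0\}$. For smaller $a$, take $i=0$
and $h=\min\{\lfloor a/256\rfloor,\lfloor\frac12\log n\rfloor\}$. If $h\geq h_0$,
Lemma~\ref{lem:few} gives $\Omega(a)$. Otherwise $a=O(1)$ and there is nothing
to prove.
\end{proof}

\end{document}
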